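# Size Generalization from Random-Walk Subgraphs Can Fail When Node Degrees Differ by One

Claude

*Autonomous unpublished manuscript*

## Abstract

One model of size generalization trains a graph neural network (GNN) on subgraphs induced by short random walks in a large homophilic graph and tests it on subgraphs induced by long walks. The existing analysis assumes that the large graph is regular and asks whether this is necessary. We show that its guarantee can fail for every classifier once node degrees may differ by one. We construct connected graphs with degrees in $\{d,d+1\}$, for large $d$, whose two label classes are joined by a single edge. A graph convolutional network is almost always right on short walks, yet no classifier does noticeably better than chance on walks of length a large constant times $d\ln d$. This length has the optimal order. More generally, for degrees in $[d,(1+\eta)d]$, fixed training length and $\eta\to0$, the worst-case threshold has order $d\ln(1/\eta)$. Below it, one resampling procedure transfers every classifier, up to the probability of crossing between label classes. Above it, and up to lengths $e^{o(d)}$, each test length has a graph on which transfer is impossible.

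## 1 Introduction

GNNs accept inputs of any size, so they are often trained on small graphs and applied to larger ones. The paper *In-distribution and Out-of-distribution Generalization for Graph Neural Networks*, which we cite as IOG, studies this practice without a generative model. Training and test graphs are induced by random walks of lengths $N$ and $M\gg N$ in one host graph, and each carries the majority label of its nodes.

For regular hosts, IOG argues that a classifier for length $N$ can be applied at length $M$ by subsampling its input. The only cost is the probability that the long walk crosses between label classes. Its experiments succeed on irregular hosts too, and it proposes extending the theory to them. Such an extension looks routine, since a long walk contains a short one. However, an induced subgraph records neither the order of the visits nor their multiplicities. We show that this loss can erase the label.

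**ID Generalization Bounds.** IOG also improves the degree dependence in the in-distribution (ID) PAC-Bayes bound of Liao et al. (2021). Ju et al. (2023) went further, replacing the maximum degree by the spectral norm of the diffusion matrix. We consider only the out-of-distribution (OOD) problem.

**OOD Generalization.** Yehudai et al. (2021) show that GNNs which fit small graphs can fail on large ones when local patterns change. Positive results are known for graphon sampling (Ruiz et al., 2020), random balls (Maehara & NT, 2021) and local limits (Alimohammadi et al., 2023). Tahmasebi & Weber (2026) give minimax bounds for size generalization over classes of invariant functions. Our lower bound is of a different kind. It concerns the Bayes error, so it holds for every architecture, even with unlimited training data at the test size.

**Inference from Sampled Subgraphs.** Orbanz (2017) calls a graph sampler idempotent when subsampling a larger sample reproduces the law of a smaller one. We allow an arbitrary procedure at the second stage, as in the comparison of experiments of Blackwell (1953). Goenka et al. (2026) study when the trace of a walk on a vertex-transitive graph reveals its starting point. Our construction has to hide both the starting point and where the walk spent its time.

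**Our Contributions.** Let the host degrees lie in $[d,(1+\eta)d]$.

- We give a resampling procedure that is exact on regular hosts. For $0<\eta<1$ and $M\le\frac1{40}d\ln(1/\eta)$, it has error $O(\sqrt{N\eta}+\eta^{1/10})$, with no mixing assumption (Theorem 3.1).
- For $\eta>0$ and each $M$ between $Kd\ln(2+1/\eta)$ and $e^{d/K}$, where $K=K(\varepsilon)$, we construct a host with one edge between its label classes. Its Bayes error is at most $\varepsilon$ for $2\le N\le M/K$ and at least $\frac12-\varepsilon$ at length $M$ (Theorem 4.1).

## 2 Background Information

**Sampling model.** A *host* is a finite connected simple graph $G=(V,E)$ with node features $x_v$ and labels $\varphi(v)\in\{\pm1\}$. Its degrees lie in $[d,\Delta]$ for integers $1\le d\le\Delta$. We use the following notation.

- $\eta=(\Delta-d)/d$ is the relative degree spread.
- $q$ is the fraction of edges whose endpoints have different labels.
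- $\mathcal N(v)$ is the neighborhood of $v$.
- $P$ is the transition matrix of simple random walk, and $\pi$ is its stationary distribution.
- $\mathrm{TV}$ is total variation distance.

A length-$M$ walk $U=(u_1,\dots,u_M)$ starts from $\pi$, so its law is

$$\mathbb P(u)=\frac1{2|E|}\prod_{i=2}^{M-1}\frac1{\deg u_i}.\tag{1}$$

Let $G_M$ be the subgraph induced by its visited nodes. The label of $G_M$ is the majority label of these nodes, with any fixed rule for ties.

**Classifiers.** A classifier is any possibly randomized map from isomorphism classes of graphs with node features to $\{\pm1\}$. This includes GNNs, and in particular graph convolutional networks (GCNs). We write $L_M(f)$ for the probability that $f$ mislabels $G_M$. The Bayes error $L_M^*=\inf_fL_M(f)$ allows $f$ to depend on the host.

**Homophily.** Each step of a stationary walk uses a uniform edge. Hence the walk meets both labels with probability at most $(M-1)q$. This observation underlies the crossing bounds of IOG.

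## 3 Size Generalization Below the Threshold

The proof of Theorem 4.3 of IOG runs a fresh length-$N$ walk inside $G_M$ and treats the result as a copy of $G_N$. These laws can differ even on regular hosts. If the girth exceeds $M+1$ and $d\gg M$, then $G_N$ and $G_M$ are usually paths on $N$ and $M$ nodes. A walk inside a path, however, visits $N$ distinct nodes with probability at most $2^{2-N}$. We therefore use a different procedure.

**Covering-Walk Resampling.** Given $G_M$ and $M$, choose $U'=(u'_1,\dots,u'_M)$ uniformly among the length-$M$ walks in $G_M$ that visit all of its nodes. Choose $I$ uniformly in $\{1,\dots,M-N+1\}$. Let $\mathsf R(G_M)$ be the subgraph induced by the window $(u'_I,\dots,u'_{I+N-1})$.

**Theorem 3.1.** *There is an absolute constant $C$ such that, for every host and all $2\le N\le M$, the window is within total variation distance*

$$\xi=C\left(\sqrt{N\eta}+e^{4M/d}\eta^{1/5}\right)$$

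*of a stationary length-$N$ walk in $G$. Consequently every classifier $f$ satisfies*

$$L_M(f\circ\mathsf R)\le L_N(f)+(M-1)q+\xi.\tag{2}$$

The proof is in Appendix A.1. A uniform starting node changes each error by at most $\eta$, so (2) also holds for that convention after enlarging $C$.

For $\eta=0$, the procedure samples from the conditional law of the walk given its visited set. This is the classical Rao–Blackwell treatment of unordered samples (Murthy, 1957). For $\eta>0$, comparing likelihoods gives error $\eta M$, which is useful only for $M\ll1/\eta$. To reach $d\ln(1/\eta)$, we prove that the visited set still approximately determines where the repeated visits occurred.

## 4 Impossibility Above the Threshold

**Theorem 4.1.** *For every $\varepsilon\in(0,\frac12)$ there is a constant $K$ with the following property. Suppose that the integers $1\le d<\Delta$ and $M$ satisfy*

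$$Kd\ln(2+1/\eta)\le M\le e^{d/K}.\tag{3}$$

*Then there are arbitrarily large hosts, with degrees in $[d,\Delta]$ and features in $\{\pm1\}$, such that:*

1. *The two label classes have equal size and are joined by exactly one edge.*
2. *The feature equals the label on at least a $1-\varepsilon$ fraction of the nodes.*
3. *A fixed GCN $f$ of width two has $L_N(f)\le\varepsilon$ for all $2\le N\le M/K$.*
4. *$L_M^*\ge\frac12-\varepsilon$.*

*The last two statements hold for both stationary and uniform starting nodes.*

The labelling is a sparsest cut, and the homophily parameter $\alpha$ of IOG equals $4/|V|$. For any $\delta>0$, large enough hosts therefore satisfy the condition $M\le\delta d/(2^{3/2}\sqrt\alpha)$ imposed there.

To compare our two theorems, let $\operatorname{Gap}(d,\Delta,N,M)$ be the supremum of $\bigl(L_M^*-L_N^*-(M-1)q\bigr)_+$ over hosts with degrees in $[d,\Delta]$. It is at most $\frac12$, and it is zero when $\Delta=d$.

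**Corollary 4.1.1.** *Fix $N\ge2$, and let $\eta\to0$ through positive values. Then*

$$\operatorname{Gap}(d,\Delta,N,M)\to\begin{cases}0&\text{if }N\le M\le\frac1{40}d\ln(1/\eta),\\[2pt] \frac12&\text{if }M/(d\ln(1/\eta))\to\infty\text{ and }\ln M=o(d).\end{cases}$$

*For $\Delta=d+1$, the threshold has order $d\ln d$.*

*Proof.* In the first case $\xi\le C(\sqrt{N\eta}+\eta^{1/10})\to0$. In the second, (3) eventually holds for each fixed $\varepsilon$, and $q=1/|E|$ can be made arbitrarily small. ∎

### 4.1 A Weighted Graph That Hides Its Majority Color

A *skeleton* is a finite connected graph $\Gamma$ with positive edge weights $w_{ab}=w_{ba}$. Its walk starts at a uniform vertex, jumps from $a$ to $b$ at rate $w_{ab}$, and runs for one unit of continuous time. Given a vertex coloring, the *view* is the isomorphism class of the colored weighted subgraph induced by the visited vertices.

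**Lemma 4.2.** *For every $\varepsilon>0$ there is a skeleton with two colorings $x^+,x^-$ in $\{\pm1\}$ such that each $x^\sigma$ equals $\sigma$ on at least a $1-\varepsilon$ fraction of the vertices, and the two views are within total variation distance $\varepsilon$.*

The walk spends almost all its time in a few *slow* clusters, which have the majority color. Between them it passes through many *fast* clusters of both colors. Slow and fast clusters differ only in their number of exits. Unused exits are absent from the view, so the fast clusters serve as decoys. The proof is in Appendix A.2.

### 4.2 Realizing a Skeleton with Nearly Equal Degrees

Consider any sequence of triples $(d,\Delta,M)$ with $d<\Delta$ and

$$\frac{M}{d\ln(2+1/\eta)}\to\infty,\qquad\frac{\ln M}{d}\to0.\tag{4}$$

Then $d\to\infty$ and $\rho:=d/M\to0$. The *inflation* $\mathcal I(\Gamma)$ of a fixed colored skeleton is the following random graph.

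**Rooms.** Replace each vertex $a$ by a *room*, a $d_a$-regular graph on $n_a$ nodes. All its features equal the color of $a$. There are two regimes, each with a nominal room size $n$.

- *Clique regime, $M\le d^{7/4}$.* Put $n=d$ and $h=\min\{\Delta-d,\lceil\rho d\rceil\}$. Rooms are cliques, with independent sizes $n_a$ uniform in $\{d+1,\dots,d+h\}$.
- *Expander regime, $M>d^{7/4}$.* Let $n$ be the least power of two that is at least $M/\sqrt{d\ln M}$. Every room is a copy of one $d$-regular graph on $n$ nodes whose nontrivial transition eigenvalues lie in $[-\frac12,\frac12]$.

The latter graph exists by the argument of Alon & Roichman (1994). Eventually $d<n\le M$, so we can choose $d$ distinct nonzero elements of $\mathbb Z_2^{\log_2n}$ at random and take their Cayley graph. By Hoeffding's inequality for sampling without replacement, each nontrivial character gives an eigenvalue outside $[-\frac12,\frac12]$ with probability at most $2e^{-d/32}$. There are only $e^{o(d)}$ characters.

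In both regimes the eigenvalue bound holds, and

$$n_a\sim n,\qquad d_a\sim d,\qquad M/n\to\infty,\qquad M/(nd)\to0.\tag{5}$$

**Links.** For each skeleton edge $ab$, put $\bar r_{ab}=\lceil w_{ab}n\rho\rceil$. Independently choose $r_{ab}$ uniformly in $\{\bar r_{ab}+1,\dots,\bar r_{ab}+\lceil\rho\bar r_{ab}\rceil\}$. Thus

$$r_{ab}\sim w_{ab}n\rho\to\infty,\qquad r_{ab}=o(n).$$

Join rooms $a$ and $b$ by $r_{ab}$ edges, called *links*. The full set $B$ of links is uniform subject to all its endpoints being distinct. These endpoints are called *ports*. A node in room $a$ has degree $d_a$ or $d_a+1$, and both numbers lie in $[d,\Delta]$.

**Lemma 4.3.** *Fix a colored skeleton $\Gamma$. Draw $\mathcal I(\Gamma)$ and run a length-$M$ walk from a uniform node of a uniform room. Along (4), the isomorphism class of its induced subgraph is within total variation distance $o(1)$ of that of $\mathcal I(F)$, where $F$ is the view of the skeleton walk.*

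The random sizes conceal the few nodes and links that the walk misses. The proof is in Appendix A.3.

### 4.3 Size Generalization Error

*Proof of Theorem 4.1.* If no $K$ worked, counterexamples for $K=1,2,\dots$ would form a sequence satisfying (4). It therefore suffices to construct the hosts far enough along such a sequence.

Take $\Gamma,x^+,x^-$ from Lemma 4.2 with $\varepsilon/2$ in place of $\varepsilon$. The uncolored inflation takes finitely many values, with rational probabilities. Choose an arbitrarily long list of graphs, called *pieces*, whose empirical distribution is this law. Join consecutive pieces by one edge.

Take two copies of this chain. For $\sigma\in\{\pm1\}$, give copy $\sigma$ the label $\sigma$ and the features from $x^\sigma$. Join the two copies by one edge. Attach all joining edges at distinct nodes that are not ports. The result is connected, has degrees in $[d,\Delta]$, and satisfies statement 1. Statement 2 follows from $n_a\sim n$.

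By (5), both starting distributions are within $o(1)$ of choosing a copy, a piece, a room and a node uniformly in turn. Links form an $O(1/M)$ fraction of the edges. Joining edges form an $O(1/(nd))=o(1/M)$ fraction.

A walk of length $N\le M/K$ therefore stays in its first room with probability $1-o(1)$. That room has the correct feature with probability at least $1-\varepsilon/2-o(1)$. Take a ReLU GCN with mean readout, first weight matrix $(1,-1)$ and identity matrices afterwards. On constant features $+1$ or $-1$ it outputs $(c,0)$ or $(0,c)$ respectively, with $c>0$. This proves statement 3.

A length-$M$ walk uses a joining edge with probability $o(1)$. Until then it can be coupled with the walk in its piece. By Lemma 4.3, the label and $G_M$ are jointly within $o(1)$ of $(\sigma,\mathcal I(F^\sigma))$, where $\sigma$ is a uniform sign and $F^\sigma$ is the view under $x^\sigma$. The same randomized map $\mathcal I$ is applied to both views, so

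$$L_M^*\ge\frac{1-\mathrm{TV}(F^+,F^-)}2-o(1)\ge\frac12-\frac\varepsilon4-o(1).\qquad∎$$

## 5 Discussion

Homophily ensures that a long walk and its windows have the same label. It does not ensure that the induced subgraph retains evidence of that label. Exact regularity helps because it tells the observer how many neighbors of each node are missing.

This suggests a remedy. If host degrees are recorded with the sampled nodes, weighting the covering walks by (1) samples the exact conditional law. Then (2) holds with $\xi=0$ for every host and every $M\ge N$. For degrees in $\{d,d+1\}$, this takes one extra bit per node.

Our results are worst-case and information-theoretic. The hard host depends on $M$, the constant $K$ is not explicit, and we do not give an efficient implementation of $\mathsf R$. We leave open the leading constant of the threshold and the behavior for $M>e^{d/K}$, which includes fixed $d$ with $M\to\infty$.

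# A Mathematical Proofs

## A.1 Proof of Theorem 3.1

If $U$ meets only one label, then $G_M$ and $\mathsf R(G_M)$ have the same label. Thus (2) follows from the total variation bound, which we now prove.

Let $\mathbb Q$ be the law of $U'$. Then $\mathbb Q(u)$ is the average of $\mathbb P$ over the walks with the same visited set as $u$. By (1),

$$\mathbb Q(u)\le e^{\eta M}\mathbb P(u).\tag{6}$$

If $\eta=0$, the laws coincide and we are done. Otherwise $\eta\ge1/d$. Put $\kappa=M/d$, and let $C$ denote absolute constants. We may assume $\eta\le\frac12$, $N\eta\le1$ and $e^{4\kappa}\eta^{1/5}\le1$, since the bound is otherwise trivial. These assumptions imply $d\ge2$, $M\le d^2$ and $\Delta^2+1\le d^4$.

### A.1.1 Concentration of the Visited Set

For a walk $u$, define

$$S_t=\{u_1,\dots,u_t\},\qquad p_t(v)=\prod_{i<t}\bigl(1-P(u_i,v)\bigr),\qquad Z_t(v)=\frac{\mathbf 1[v\notin S_t]}{p_t(v)}.$$

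Note that $p_t(v)\ge(1-1/d)^M\ge e^{-2\kappa}$. A *product function* is any function $\Pi(v)=\prod_{j=1}^m(1-P(z_j,v))$ with $0\le m\le2M$ and $z_j\in V$.

**Lemma A.1.** *Fix $g:V\to[0,1]$. There are a number $\zeta\le Ce^{3\kappa}\eta^{2/5}$ and a set of good walks, of probability at least $1-1/d$ under both $\mathbb P$ and $\mathbb Q$, on which*

$$\Bigl|\sum_vP(w,v)\gamma(v)\Pi(v)\bigl(Z_t(v)-1\bigr)\Bigr|\le\zeta\tag{7}$$

*for all $t\le M$, all $w\in V$, all product functions $\Pi$ and both $\gamma\in\{1,g\}$.*

*Proof.* First consider sets $A=\mathcal N(w)\setminus\bigcup_{j=1}^k\mathcal N(z_j)$. At most $\Delta^2$ nodes share a neighbor with $w$. So for given $w$ and $k$, there are at most $(\Delta^2+1)^k$ such sets.

Let $Y_t=\sum_{v\in A}\gamma(v)(Z_t(v)-Z_1(v))$. We have

$$Z_{t+1}(v)-Z_t(v)=\frac{\mathbf 1[v\notin S_t]}{p_{t+1}(v)}\bigl(P(u_t,v)-\mathbf 1[u_{t+1}=v]\bigr).$$

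Hence $Y_t$ is a $\mathbb P$-martingale with increments bounded by $e^{2\kappa}$. It is zero up to the first time $\tau_w$ at which $u_t$ shares a neighbor with $w$.

Put $x=\eta M+10\ln d$. The maximal Azuma inequality, applied from time $\tau_w$, gives

$$\mathbb P\Bigl(\max_t|Y_t|>e^{2\kappa}\sqrt{2M(k+1)x}\Bigr)\le2e^{-(k+1)x}\,\mathbb P(\tau_w\le M).$$

Call a walk good if none of these events occurs. Since $\sum_w\mathbb P(\tau_w\le M)\le M\Delta^2$, a walk fails to be good with $\mathbb P$-probability at most

$$4M\Delta^2\sum_{k\ge0}(\Delta^2+1)^ke^{-(k+1)x}\le8d^6e^{-x}\le e^{-\eta M}/d.$$

By (6), the $\mathbb Q$-probability is at most $1/d$.

Since $Z_1(v)-1=-\mathbf 1[v=u_1]$, every good walk satisfies

$$\Bigl|\sum_{v\in A}\gamma(v)(Z_t(v)-1)\Bigr|\le(k+1)\bigl(1+e^{2\kappa}\sqrt{2Mx}\bigr).$$

Given $\Pi$, retain each index $j$ independently with probability $1/\deg z_j$. Then $\Pi(v)$ is the probability that $v$ lies in none of the retained neighborhoods. At most $2\kappa$ indices are retained on average. Averaging the last inequality therefore proves (7) with

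$$\zeta=(1+2\kappa)\bigl(1+e^{2\kappa}\sqrt{2Mx}\bigr)/d.$$

Finally, $\eta\ge1/d$ gives

$$\sqrt{2Mx}/d\le\kappa\sqrt{2\eta}+\sqrt{20\kappa(\ln d)/d}\le C(1+\kappa)\eta^{2/5}.\qquad∎$$

### A.1.2 Recovering the Occupation Measure

Let $k_t$ be the expected Kullback–Leibler divergence of the conditional law of $u'_{t+1}$, given $u'_1,\dots,u'_t$, from $P(u'_t,\cdot)$. The chain rule and (6) give

$$\sum_{t<M}k_t\le\eta M.\tag{8}$$

**Lemma A.2.** *Let $\bar\pi$ be the average of the laws of $u'_1,\dots,u'_M$. Then $\mathrm{TV}(\bar\pi,\pi)\le Ce^{4\kappa}\eta^{1/5}$.*

*Proof.* Fix $g:V\to[0,1]$ and separate first visits from repeats:

$$\sum_{t\le M}g(u_t)=\sum_{v\in S_M}g(v)+\sum_{t<M}g(u_{t+1})\mathbf 1[u_{t+1}\in S_t].$$

The first term is the same for $U$ and $U'$. Under $\mathbb P$, the second has the same mean as

$$H(u)=\sum_{t<M}\sum_vP(u_t,v)g(v)\mathbf 1[v\in S_t]\in[0,M].$$

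Under $\mathbb Q$, these two means differ by at most $\sum_t\sqrt{k_t/2}\le M\sqrt\eta$, by Pinsker's inequality and (8). Thus

$$|\bar\pi(g)-\pi(g)|\le\sqrt\eta+\frac1M\mathbb E|H(U)-H(U')|.\tag{9}$$

Suppose that both walks are good, which has probability at least $1-2/d$. Write $p=p_M$, $Z=Z_M$ and $\lambda(v)=\sum_{t<M}P(u_t,v)$. Primes denote the same quantities for $U'$.

We have $\mathbf 1[v\in S_t]=1-p_t(v)-p_t(v)(Z_t(v)-1)$. We also have the telescoping sum $\sum_{t<M}P(u_t,v)p_t(v)=1-p(v)$. By (7),

$$\Bigl|H(U)-\sum_vg(v)\bigl(\lambda(v)-1+p(v)\bigr)\Bigr|\le M\zeta.$$

Moreover, $0\le-\ln p-\lambda\le\lambda/d$ and $\sum_v\lambda(v)\le M$. With $\psi(y)=y-1-\ln y$, we obtain

$$|H(U)-H(U')|\le2M(\zeta+1/d)+\sum_v|\psi(p(v))-\psi(p'(v))|.\tag{10}$$

The two walks have the same visited set, so $pZ=p'Z'$. Consequently,

$$(p-p')^2=(pp'-p'^2)(Z'-1)-(p^2-pp')(Z-1).$$

Each of $p^2$, $pp'$ and $p'^2$ is a product function. By (7) and Cauchy–Schwarz,

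$$\sum_vP(w,v)|p(v)-p'(v)|\le2\sqrt\zeta\qquad\text{for every }w.$$

For $y$ between $p(v)$ and $p'(v)$, we have $|\psi'(y)|=(1-y)/y\le e^{2\kappa}(\lambda(v)+\lambda'(v))$. Since $\lambda+\lambda'$ is a sum of at most $2M$ rows of $P$, the last sum in (10) is at most $4Me^{2\kappa}\sqrt\zeta$. Substituting in (9) gives

$$|\bar\pi(g)-\pi(g)|\le\sqrt\eta+4/d+2\zeta+4e^{2\kappa}\sqrt\zeta\le Ce^{4\kappa}\eta^{1/5}.\qquad∎$$

### A.1.3 From One Node to a Window

By (6), $\mathrm{TV}(\mathbb P,\mathbb Q)\le\eta M$. This proves the theorem if $\eta M^2\le4N$. Otherwise $N/M\le\sqrt{N\eta}/2\le\frac12$.

Compare the window beginning at $i$ with a true walk whose first node has the law of $u'_i$. By the chain rule and convexity, their divergence is at most $k_i+\dots+k_{i+N-2}$. By (8), its average over $i$ is at most $N\eta M/(M-N+1)\le2N\eta$. The average total variation distance is therefore at most $\sqrt{N\eta}$.

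The law of $u'_I$ is within $N/M$ of $\bar\pi$. Hence the window is within $\sqrt{N\eta}+N/M+\mathrm{TV}(\bar\pi,\pi)$ of a stationary walk. Lemma A.2 completes the proof. ∎

## A.2 Proof of Lemma 4.2

### A.2.1 Construction

We choose parameters in this order: a small $p>0$, a large $\theta$, a large integer $s$, a large integer $k$, and a large $\Lambda$.

A *cluster of order $j$* consists of a *core* of $k^2$ vertices and $j$ further vertices called *gates*. Core vertices are pairwise joined with weight $\Lambda$. Each gate is joined to each vertex of its core with weight $\theta/k$.

Take $k^2$ *slow* clusters of order $k$ and $2sk$ *fast* clusters of order $k^2$. There are $D=(2s+1)k^3$ gates in total. Join every pair of gates with weight

$$\frac p{1-p}\cdot\frac{\theta k}{D-1}.$$

In both colorings, all gates and half of the fast cores have color $+1$, and the other fast cores have color $-1$. In $x^\sigma$, the slow cores have color $\sigma$. They contain $k^4$ vertices, and there are only $(4s+1)k^3$ others. This proves the claim about color frequencies for large $k$.

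All vertices of a core have the same outside neighbors and weights. Contracting the cores therefore gives a Markov chain that does not depend on $\Lambda$. As $\Lambda\to\infty$, with probability tending to one, every core entered by the walk is completely visited.

On this event, the view is determined by a *count vector* with the following coordinates:

- Type $0$ counts visited gates whose core is unvisited.
- Type $(c,b)$ counts visited cores of color $c$ with exactly $b$ visited gates.

The map from counts to views is the same for both colorings. It therefore suffices to compare the count vectors of the contracted chain.

### A.2.2 The Limit $k\to\infty$

The contracted chain leaves a slow core at rate $\theta$ and every other state at rate at least $\theta k$. Put $\beta=1/(2s+1)$. As $k\to\infty$, the count vector converges in total variation to that of the following process.

1. The process starts in a slow core. Departures from slow cores form a Poisson process of rate $\theta$ on $[0,1]$. All other moves take no time.
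2. Each departure from a core goes to a new gate of its cluster.
3. From a gate, the process moves to that gate's core with probability $1-p$. Otherwise it moves to a gate of a new cluster. This cluster is slow with probability $\beta$, and fast of each color with probability $s\beta$.

Indeed, the limiting process makes finitely many jumps almost surely. Within any fixed number of jumps, the probability that a departure selects an old gate, or a gate-to-gate jump selects an old cluster, tends to zero. The remaining transition probabilities and the holding times converge to those stated.

Call a departure from a slow core *final* if the next move leaves the cluster. Departures are final independently with probability $p$. Let $\mathcal E$ be the event that some departure is final but the first and last departures are not. Then

$$\Pr(\mathcal E^c)\le e^{-\theta p}+2p.$$

On $\mathcal E$, every visited slow core has at least two visited gates. The joint law of $\mathcal E$ and the gate counts of the visited slow cores does not depend on $s$.

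### A.2.3 Hiding the Slow Clusters

This step is in the spirit of hiding a record among random copies (Feldman et al., 2021).

After a final departure, the process makes independent visits to new clusters until it enters a slow core. Each attempt ends this sequence with probability $a_*=\beta(1-p)$. Otherwise it contributes one unit to the count vector, with probabilities

$$a_0=p,\qquad a_{(c,b)}=s\beta\,p(1-p)^{b-1}\quad(c=\pm1,\ b\ge2).$$

The total contribution $Y$ of one such sequence has law

$$\Pr(Y=y)=a_*\,|y|!\prod_\tau\frac{a_\tau^{y_\tau}}{y_\tau!},\qquad|y|=\sum_\tau y_\tau.$$

For a unit vector $e_\tau$ and $y\ne0$, it follows that

$$\frac{\Pr(Y+e_\tau=y)}{\Pr(Y=y)}=\frac{y_\tau}{a_\tau|y|}.$$

Fix $\tau=(c,b)$ with $b\ge2$ and let $s\to\infty$. Then $a_*\to0$, so $|Y|\to\infty$ in probability, while $a_\tau$ has a positive limit. Given $|Y|$, the count $Y_\tau$ is binomial with success probability $a_\tau/(1-a_*)$. The ratio above therefore tends to one in probability, and $\mathrm{TV}(Y+e_\tau,Y)\to0$. By the triangle inequality, the same holds for any fixed finite sum of such unit vectors.

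Condition on an outcome in $\mathcal E$ for the departures from slow cores. Condition also on all intervening sequences except the first. Under either coloring, the count vector is then $Y$ plus a common vector, plus a fixed finite sum of unit vectors $e_{(\sigma,b)}$ with $b\ge2$.

By dominated convergence, the two count vectors are within $e^{-\theta p}+2p+o(1)$ as $s\to\infty$. Choosing $p,\theta,s,k,\Lambda$ in turn makes the total error at most $\varepsilon$. ∎

## A.3 Proof of Lemma 4.3

### A.3.1 An Ideal Walk

Write $w_a=\sum_bw_{ab}$. Given the sizes $(n_a)$ and $(r_{ab})$, define an *ideal* experiment that draws the walk before the links.

Start at a uniform node of a uniform room. From room $a$, jump to a uniform node of room $b$ with probability $w_{ab}/M$. Otherwise move to a uniform neighbor within the room. Let $J$ be the collection of node pairs used by jumps. Draw $B$ uniformly subject to $J\subseteq B$. If jump endpoints repeat or this constraint is infeasible, draw $B$ without it.

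The *itinerary* is the sequence of rooms at times $1,\dots,M$. It is independent of all sizes. With time divided by $M$, it converges to the skeleton walk.

Outside an event of arbitrarily small probability, the itinerary therefore has at most $j_0$ jumps and each stay lasts at least $\delta M$ steps, for some constants $j_0$ and $\delta>0$. We work with such itineraries. All estimates below are uniform over them and over the sizes. Let $S$ be the set of visited rooms.

Given the itinerary and sizes, the stays are independent stationary walks in their rooms. The transition matrix $P_a$ of a room has nontrivial eigenvalues in $[-\frac12,\frac12]$. This has three consequences.

**(a)** The endpoints of a stay are within $\sqrt{n_a}\,2^{1-\delta M}=o(1)$ of independent uniform nodes. In particular, the jump endpoints are distinct with probability $1-o(1)$.

**(b)** Let $\ell(v)$ count the visits to $v$. Since $P_a^t(u,v)\le1/n_a+2^{-t}$, we have $\mathbb E\,\ell(u_i)=O(M/n)$ for each $i$. Hence $\mathbb E\sum_v\ell(v)^2=O(M^2/n)$.

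**(c)** If a vector $z$ vanishes at a node $v$, then

$$|z^\top P_az|\le\tfrac12\|z\|^2+\frac{(\sum_uz_u)^2}{2n_a}\le\Bigl(1-\frac1{2n_a}\Bigr)\|z\|^2.$$

This bounds the norm of $P_a$ with the row and column of $v$ deleted. So any given node of a visited room is missed with probability at most $\mu:=e^{-\delta M/(3n)}$, far enough along the sequence.

### A.3.2 Comparing the Real and Ideal Experiments

**Claim A.1.** *The real and ideal joint laws of the links and the walk are within total variation distance $o(1)$.*

*Proof.* It suffices to show that their likelihood ratio tends to one in ideal probability.

Suppose that the jumps have distinct endpoints, with $j_{ab}$ jumps between rooms $a$ and $b$. Put $j_a=\sum_bj_{ab}$, and write $(y)_j$ for a falling factorial. By symmetry, a uniform set of links satisfies

$$\Pr(J\subseteq B)=\frac{\prod_{ab}(r_{ab})_{j_{ab}}}{\prod_a(n_a)_{j_a}}\sim\prod_{ab}\Bigl(\frac{r_{ab}}{n_an_b}\Bigr)^{j_{ab}}.$$

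Factor the probabilities of $B$ and of the starting node out of both joint laws. In the ideal law, each jump then contributes

$$(1+o(1))\frac{w_{ab}}{Mn_b}\cdot\frac{n_an_b}{r_{ab}}\sim\frac1{d_a},$$

and each other step contributes $(1-w_a/M)/d_a$. In the real law, a step contributes $1/(d_a+1)$ from a port and $1/d_a$ otherwise.

Let $t_a$ count the steps taken from room $a$, and let $T_a$ count those taken from its ports. The ratio of real to ideal probability is

$$(1+o(1))\prod_a(1+1/d_a)^{-T_a}\,e^{w_at_a/M}.\tag{11}$$

By (b) and (5), the jump endpoints contribute $O(M/n)=o(d)$ to $T_a$ in expectation. Given the walk, the other ports form a uniform subset of the remaining nodes, of density $(1+o(1))w_a\rho$. Their contribution has conditional mean $w_a\rho t_a+o(d)$ in probability.

Its conditional variance is at most $O(\rho)\sum_v\ell(v)^2$. By (b), this has expectation $O(dM/n)=o(d^2)$. Thus $T_a/d-w_at_a/M\to0$ in probability, and (11) tends to one. ∎

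It remains to show that, given the itinerary, the ideal induced subgraph is within $o(1)$ of $\mathcal I(\Gamma[S])$.

### A.3.3 The Expander Regime

Here $M/(n\ln n)\ge\frac12\sqrt{d/\ln M}\to\infty$, so $n\mu\to0$. By (c), all rooms in $S$ are completely visited with probability $1-o(1)$.

If the jump endpoints were exactly independent and uniform, the law of $B$ would be invariant under permutations within rooms. These permutations act transitively on link sets of given sizes, so $B$ would be uniform. By (a), it is within $o(1)$ of uniform. The restriction of a uniform link set to the rooms in $S$ is again uniform. This gives $\mathcal I(\Gamma[S])$.

### A.3.4 The Clique Regime

Now the walk may miss many nodes. We use the following fact.

**Claim A.2.** *Let $Y$ be uniform on an interval of $h$ integers with largest element $y^*$. Given $Y=y$, let $X$ have the law of a nonnegative integer variable $X_y$ that is stochastically nondecreasing in $y$. Then $\mathrm{TV}(Y-X,Y)\le\mathbb EX_{y^*}/h$.*

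*Proof.* Couple the $X_y$ monotonically, independently of $Y$. The map $y\mapsto y-X_y$ starts at or below the left endpoint and increases by at most one per step. It therefore takes every value in the interval up to $y^*-X_{y^*}$. Given the coupling, the distance is at most $X_{y^*}/h$. Now take expectations. ∎

The induced subgraph consists of cliques joined by disjoint links. Its isomorphism class is determined by $S$, the numbers $m_a$ of visited nodes, and the numbers $r'_{ab}$ of links with both endpoints visited. We compare these numbers with $n_a$ and $r_{ab}$.

**Room sizes.** Given the itinerary, the $m_a$ are independent. The number of unvisited nodes in room $a$ starts at $n_a$. When it equals $j$, it drops by one with probability $j/n_a$ at the first node of a stay, and with probability $j/(n_a-1)$ at later nodes.

A larger $n_a$ gives a larger starting value and smaller probabilities of dropping. Hence $n_a-m_a$ is stochastically nondecreasing in $n_a$. Claim A.2, (c) and (4) give

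$$\mathrm{TV}(m_a,n_a)=O(d\mu/h)=O\bigl(\max\{1/\eta,M/d\}\,e^{-\delta M/(3d)}\bigr)\to0.$$

**Link counts.** Condition also on the room sizes and the ideal walk, which are independent of $(r_{ab})$. By (a), we may assume that the jump endpoints are distinct.

For every skeleton edge, generate a list of the largest possible number of links. Begin each list with its jumps, and complete the lists uniformly subject to all endpoints being distinct. Keeping the first $r_{ab}$ links of each list produces the ideal set $B$.

Given the lists, the variables $r'_{ab}$ are independent, and the loss $r_{ab}-r'_{ab}$ is a nondecreasing function of $r_{ab}$. For $a,b\in S$, the expected loss from the full list is $O(\bar r_{ab}\mu)$, by (c). By Claim A.2, the conditional law of $r'_{ab}$ differs from the law of $r_{ab}$ by

$$O(\mu/\rho)=O\bigl((M/d)\,e^{-\delta M/(3d)}\bigr)\to0$$

in expected total variation.

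Thus $(m_a,r'_{ab})_{a,b\in S}$ is jointly within $o(1)$ of the independent sizes that define $\mathcal I(\Gamma[S])$.

In both regimes, the law of $S$ converges to that of the set visited by the skeleton walk. Together with Claim A.1, this proves Lemma 4.3. ∎
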